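\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cs}{\mathcal C}
\newcommand{\Ks}{\mathcal K}
\newcommand{\Ls}{\mathcal L}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{The Cost of Whitening: Adaptive Gradient Methods Can Be\\ Exponentially Slower than SGD at Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam and RMSProp rescale gradient noise to be nearly isotropic, and this is thought to help them leave saddle points. We determine the worst-case effect of this rescaling and find that it is harmful. Let $\kappa$ be the ratio of the largest to the smallest coordinate noise variance. We construct one smooth problem of dimension $O(\log^2\kappa)$, with additive i.i.d.\ noise, on which SGD reaches an approximate second-order stationary point in $\mathrm{polylog}(\kappa)$ iterations. On the same problem, Adam with regularizer $\eps\le1/\kappa$ needs $\kappa^3/\mathrm{polylog}(\kappa)$ iterations for every constant stepsize. The exponent is exact. Up to polynomial factors in the other problem parameters, RMSProp never needs more than $\kappa^3$ iterations, while SGD never needs more than $\kappa^2$. When the noise is correlated with negative curvature, the complexity of SGD has no polynomial dependence on $\kappa$, and that of Adam is $\min\{\kappa,1/\eps\}^3$.
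\end{abstract}

\section{Introduction}

Deep networks are trained by running stochastic gradient methods on objectives with many saddle points. Adam~\citep{adam} and RMSProp~\citep{rmsprop} differ from SGD in that they divide each coordinate of the gradient by a running estimate of its root mean square. \citet{staib} proposed an explanation of what this division achieves. Near a stationary point it whitens the gradient noise, and isotropic noise is what the theory of saddle escape asks for. They proved the first second-order guarantee for an adaptive method. They also argued that such methods leave saddles faster than SGD, and that the regularizer $\eps$ under the square root should be close to zero.

Their guarantee leaves the comparison with SGD open. If $\kappa$ is the condition number of the noise, their bound grows like $\kappa^4$ for SGD, and like $\kappa^4$ for RMSProp as well. If whitening works as intended, the second $\kappa^4$ should be an artifact of the proof. We know of no later work that removes it, or that shows a polynomial dependence on $\kappa$ to be necessary.

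We show that the true dependence, for constant stepsizes, is $\kappa^3$. This is worse than that of SGD, and on some problems exponentially worse. On those problems the escape direction is a fixed coordinate axis with constant negative curvature and the largest noise variance. The preconditioner makes the low-noise coordinates so mobile that they can act as a controller that holds the iterate at the saddle. The gradient noise itself can power this controller.

\paragraph{Contributions:} Table~\ref{tab} summarizes the results.
\begin{itemize}
\item We prove a lower bound of $\kappa^3/\mathrm{polylog}(\kappa)$ for unmodified Adam. A single problem works for all stepsizes, all $\beta_2\ge1/2$ and all $\beta_1$ up to $1-o(1)$. SGD solves it in $\mathrm{polylog}(\kappa)$ iterations.
\item We prove a matching upper bound for RMSProp. It allows state-dependent noise, and uses neither injected noise nor occasional large steps.
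\item We determine the dependence on $\eps$ when the noise is correlated with negative curvature. In the worst case, small $\eps$ is the slowest choice.
\item We show that the same traps hold the full-matrix and idealized versions of RMSProp.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & All problems & CNC problems\\
\midrule
SGD & $O^*(\kappa^2)$ & $O^*(1)$\\
Adam and RMSProp, $\eps\le1/\kappa$ & $\Theta^*(\kappa^3)$ & $\Theta^*(\kappa^3)$\\
Adam and RMSProp, $1/\kappa\le\eps\le1$ & $\Omega^*(\eps^{-3})$ & $\Theta^*(\eps^{-3})$\\
\bottomrule
\end{tabular}
\caption{Worst-case iterations to second-order stationarity with the best constant stepsize, for the classes of Definition~\ref{def:class}. Stars hide polynomial factors in the dimension, the regularity constants, the inverse tolerance and $\log\kappa$.}
\label{tab}
\end{table}

\subsection{Related work}

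\paragraph{Adaptive methods near saddle points.}
The closest work is that of \citet{staib}. We follow their plan of treating the preconditioner and its estimation separately, and our upper bound uses their burn-in and their rule $\beta_2=1-\eta^{2/3}$. \citet{xie} study escape through a diffusion model, and \citet{barakat} and \citet{gadat} prove asymptotic avoidance of unstable points. First-order guarantees for Adam need no lower bound on the noise~\citep{defossez}, and several first-order separations favor adaptive methods~\citep{jiang,jin26}. Earlier failure examples rely on skewed noise~\citep{reddi} or on noise that vanishes at the critical point~\citep{ziyin}. Our noise is symmetric, additive and nondegenerate.

\paragraph{Second-order convergence of SGD.}
SGD escapes strict saddles in polynomial time when its noise is sufficiently spread out~\citep{ge,fang,jin21}, whereas noiseless gradient descent can take exponential time~\citep{du}. \citet{daneshmand} introduced the correlated negative curvature (CNC) condition. They showed that, with occasional large steps, only the noise along the escape direction matters. Our bounds for SGD are a by-product, included so that both methods are compared under the same assumptions. The localization step in our upper bound is the ``improve or localize'' argument of \citet{jin21}.

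\paragraph{Noise-driven motion and vibrational control.}
Our construction combines two known effects. Oscillating coefficients can stabilize an unstable linear system~\citep{meerkov}, and we obtain this by commutator averaging~\citep{kurzweil}. A system in contact with two heat baths can produce a steady torque~\citep{filliger}. In the same spirit, \citet{damian} and \citet{li} showed that noise can drive SGD around a cycle of \emph{minimizers}. We analyze the torque with a perturbed test function~\citep{kushner}. What is new is the use of these effects to hold an adaptive method at a strict saddle, with bounded derivatives and at the optimal scale.

\section{Notation and definitions}

Norms are Euclidean norms for vectors and operator norms for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Products, quotients and powers of vectors are coordinatewise. A point $x$ is \emph{$(\tau_g,\tau_h)$-stationary} if $\|\nabla f(x)\|\le\tau_g$ and $\nabla^2f(x)\succeq-\tau_hI$. Since our subject is the dependence on $\kappa$, we bound all other quantities by one parameter $P$.

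\begin{definition}\label{def:class}
Let $\kappa\ge1$ and $P\ge\max\{10,\log\kappa\}$. A \emph{$(P,\kappa)$-problem} consists of a function $f:\R^d\to\R$, an initial point $x_1$ and stochastic gradients $g_t=\nabla f(x_t)+\sigma(x_t)\xi_t$ such that:
\begin{enumerate}
\item $d\le P$, $f(x_1)-\inf f\le P$, and $\nabla f$ and $\nabla^2f$ are $P$-Lipschitz;
\item each $\sigma_i$ is $P$-Lipschitz and takes values in $[\kappa^{-1/2},1]$;
\item $\|\xi_t\|\le P$, and given the past, $\xi_t$ has mean zero and a covariance matrix with unit diagonal and least eigenvalue at least $1/P$.
\end{enumerate}
It is a \emph{CNC problem} if also $\nabla^2f(x)\succeq-P\diag\sigma(x)$ for all $x$.
\end{definition}

In a CNC problem, a Hessian eigenvector with eigenvalue $-\lambda<0$ carries noise of variance at least $\lambda^2/P^3$. This is the kind of correlation studied by \citet{daneshmand}.

\emph{Adam}, with bias correction, is the recursion
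\begin{equation}\label{eq:adam}
m_t=(1-a_t)m_{t-1}+a_tg_t,\qquad v_t=(1-w_t)v_{t-1}+w_tg_t^2,\qquad x_{t+1}=x_t-\eta\frac{m_t}{\sqrt{v_t+\eps}},
\end{equation}
where $m_0=v_0=0$, $a_t=(1-\beta_1)/(1-\beta_1^t)$, $w_t=(1-\beta_2)/(1-\beta_2^t)$ and $0/0=0$. We allow a burn-in of $W\ge0$ iterations during which $x_t$ does not move. Standard Adam has $W=0$, and \emph{RMSProp} has $\beta_1=0$. We write $v_t=\sum_{k\le t}w_{t,k}g_k^2$, where the weights $w_{t,k}=w_t\beta_2^{t-k}$ sum to one. Note that
\begin{equation}\label{eq:weights}
0\le a_t-(1-\beta_1)=\frac{\beta_1^t}{1+\beta_1+\dots+\beta_1^{t-1}}\le\frac1t,\qquad 0\le w_t-(1-\beta_2)\le\frac1t .
\end{equation}

\section{The Whitening Preconditioner}

This section gives intuition only. Take constant noise levels of two kinds: $\sigma_i=1$ on \emph{hot} coordinates and $\sigma_i=\nu=\kappa^{-1/2}$ on \emph{cold} ones.

\subsection{What does whitening equalize?}

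Near a stationary point, RMSProp is close to the update $x_{t+1}=x_t-\eta\nabla f(x_t)/\sigma-\eta\xi_t$, whose noise is isotropic. Now write $f(x)=\nu^3F(X)$, where $X_i=x_i\sqrt{\sigma_i/\nu^3}$. The update becomes
\[
X_{t+1,i}=X_{t,i}-\eta\,\partial_iF(X_t)-\sqrt{\eta\Theta_i}\,\xi_{t,i},\qquad \Theta_i=\eta\sigma_i/\nu^3 .
\]
This is a Langevin iteration in which coordinate $i$ has temperature proportional to $\Theta_i$. Whitening therefore equalizes the step lengths but not the temperatures, and a temperature difference can drive persistent motion.

On cold coordinates we have $X_i=x_i/\nu$, so the factor $\nu^3$ cancels in third derivatives. Hence $f$ has an $O(1)$-Lipschitz Hessian whenever $F$ is a quadratic form plus a function of the cold coordinates with bounded third derivatives. Features of height $\nu^3$ are too small to affect SGD, but under RMSProp they act as fast as the saddle repels.

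\subsection{Where does $\kappa^3$ come from?}

We use one cold coordinate $\theta$ as a clock. As it turns, it changes the curvature in two other cold coordinates, and the oscillation stabilizes the escape direction. Each revolution consumes an amount of order $\nu^3$ of the objective and takes about $1/\eta$ iterations.

If $\eta\gtrsim\nu^3$, the temperature difference can supply this amount, and the clock runs for a time exponential in the dimension. If $\eta\lesssim\nu^3$, we instead tilt the objective along $\theta$. A total drop of $O(1)$ pays for $\nu^{-3}$ revolutions, which is at least $\nu^{-6}=\kappa^3$ iterations.

\section{Main Results: Matching Lower and Upper Bounds}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,\gamma>0$ with the following property. Let $\kappa$ be sufficiently large, $n=\lceil C\log\kappa\rceil$ and $P=n^{23}$. There is a CNC $(P,\kappa)$-problem such that for every choice of
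\[
\eta>0,\qquad \beta_1\in[0,1-1/n],\qquad \beta_2\in[1/2,1),\qquad \eps\in[0,1/\kappa],\qquad W\ge0,
\]
with probability at least $1-1/\kappa$, no iterate $x_t$ of Adam with $t\le W+\kappa^3/n^6$ is $(1/P,\gamma)$-stationary.

The problem has dimension $d=\Theta(n^2)$, and its gradient and Hessian are $O(1)$-Lipschitz. The vector $\sigma$ is constant, and the $\xi_t$ are independent and uniform on $\{\pm1\}^d$.
\end{theorem}

For $\eta\le n^{-20}$, the proof shows that it is the Hessian condition that fails, along one fixed coordinate with $\sigma_i=1$. Larger stepsizes are either trapped in the same way or too large to make the gradient small. The traps are built in Appendix~\ref{app:traps}, and the theorem is proved in Appendix~\ref{app:main}.

The phenomenon is caused neither by the diagonal approximation nor by estimation error. Consider the update $x_{t+1}=x_t-\eta(G_t+\eps I)^{-1/2}g_t$. \emph{Full-matrix RMSProp} takes $G_t=\sum_{k\le t}w_{t,k}g_kg_k^T$, and \emph{idealized RMSProp} takes $G_t=\E[g_tg_t^T\mid x_t]$.

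\begin{proposition}\label{prop:full}
Let $\kappa,n,P,\gamma$ be as in Theorem~\ref{thm:lower}. For every $\eta\le n^{-20}$ and $\eps\le1/\kappa$, there is a CNC $(P,\kappa)$-problem of dimension $3n+4$ on which idealized RMSProp satisfies, with probability at least $1-1/\kappa$,
\[
\lambda_{\min}(\nabla^2f(x_t))<-\gamma\qquad\text{for all }t\le W+\kappa^3/n^6 .
\]
The same holds for full-matrix RMSProp with $1-\beta_2\le\eta^{2/3}$ and $W\ge\eta^{-2/3}$.
\end{proposition}

\subsection{Upper bounds}

We say that a method \emph{solves} a $(P,\kappa)$-problem in $T$ iterations if a uniformly random point among $x_{W+1},\dots,x_{W+T}$ is $(1/P,1/P)$-stationary with probability at least $1-1/P$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following hold for suitable constant stepsizes $\eta$, depending only on $P,\kappa,\eps$. RMSProp is run with $\beta_2=1-\eta^{2/3}$ and $W=\lceil\eta^{-2/3}\rceil\le T$.
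\begin{enumerate}
\item[(a)] For $\eps\le1/\kappa$, RMSProp solves every $(P,\kappa)$-problem in $T\le P^C\kappa^3$ iterations.
\item[(b)] For $\eps\le1$, RMSProp solves every CNC $(P,\kappa)$-problem in $T\le P^C\min\{\kappa,1/\eps\}^3$ iterations.
\item[(c)] SGD solves every $(P,\kappa)$-problem in $T\le P^C\kappa^2$ iterations.
\item[(d)] SGD solves every CNC $(P,\kappa)$-problem in $T\le P^C$ iterations.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Applying part (d) to the problem of Theorem~\ref{thm:lower} gives the separation.

\begin{corollary}
For arbitrarily large $d$ there is a $d$-dimensional problem with additive noise, and a tolerance $\tau=1/\mathrm{poly}(d)$, for which the following hold with probability $1-o(1)$. SGD finds a $(\tau,\tau)$-stationary point in $\mathrm{poly}(d)$ iterations. Adam, with any parameters allowed in Theorem~\ref{thm:lower}, needs $\exp(\Omega(\sqrt d))$ iterations.
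\end{corollary}

\section{Discussion}

\subsection{The role of the regularizer $\eps$}

If $\eps>1/\kappa$, we may apply Theorem~\ref{thm:lower} with $1/\eps$ in place of $\kappa$. Hence the exponent $3$ in Theorem~\ref{thm:upper}(b) cannot be reduced, whatever power of $P$ is allowed. In particular, for $\eps=0$ the CNC condition alone gives no polynomial guarantee. An inverse polynomial $\eps$ restores one.

\subsection{Comparison to SGD}

In its worst-case dependence on $\kappa$, SGD is strictly better than Adam, with or without the CNC condition. This contradicts neither the convergence theorem of \citet{staib} nor their example in which RMSProp is faster. It shows that isotropic noise does not by itself lead to fast escape. A theorem favoring adaptive methods must also restrict how the objective varies along directions of low noise.

\subsection{Scope of the results}

Our bounds identify the exponents of $\kappa$ and $\eps$. We have not optimized the powers of $P$, and we make no claim about the best rate as the tolerance tends to zero with $\kappa$ fixed. The lower bounds concern constant stepsizes, so they cover neither decaying schedules nor the occasional large steps of \citet{staib}. Finally, the Hessians in our traps have many eigenvalues close to zero. Whether whitening can be this costly at well-conditioned saddles remains open.

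\begin{thebibliography}{99}
\small
\bibitem[Barakat et~al.(2021)]{barakat} A.~Barakat, P.~Bianchi, W.~Hachem, and S.~Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. \emph{Electronic Journal of Statistics}, 2021.
\bibitem[Damian et~al.(2021)]{damian} A.~Damian, T.~Ma, and J.~D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.
\bibitem[Daneshmand et~al.(2018)]{daneshmand} H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann. Escaping saddles with stochastic gradients. \emph{ICML}, 2018.
\bibitem[D\'efossez et~al.(2022)]{defossez} A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022.
\bibitem[Du et~al.(2017)]{du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
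\bibitem[Fang et~al.(2019)]{fang} C.~Fang, Z.~Lin, and T.~Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. \emph{COLT}, 2019.
\bibitem[Filliger and Reimann(2007)]{filliger} R.~Filliger and P.~Reimann. Brownian gyrator: a minimal heat engine on the nanoscale. \emph{Physical Review Letters}, 2007.
\bibitem[Gadat and Gavra(2022)]{gadat} S.~Gadat and I.~Gavra. Asymptotic study of stochastic adaptive algorithms in non-convex landscape. \emph{JMLR}, 2022.
\bibitem[Ge et~al.(2015)]{ge} R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem[Jiang et~al.(2024)]{jiang} R.~Jiang, D.~Maladkar, and A.~Mokhtari. Provable complexity improvement of AdaGrad over SGD: upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592, 2024.
\bibitem[Jin et~al.(2021)]{jin21} C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{Journal of the ACM}, 2021.
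\bibitem[Jin et~al.(2026)]{jin26} R.~Jin, Y.~Liang, and S.~Zou. Why Adam can beat SGD: second-moment normalization yields sharper tails. arXiv:2603.03099, 2026.
\bibitem[Kingma and Ba(2015)]{adam} D.~P. Kingma and J.~Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem[Kurzweil and Jarn\'ik(1987)]{kurzweil} J.~Kurzweil and J.~Jarn\'ik. Limit processes in ordinary differential equations. \emph{ZAMP}, 1987.
\bibitem[Kushner(1984)]{kushner} H.~J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.
\bibitem[Li et~al.(2022)]{li} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem[Meerkov(1980)]{meerkov} S.~M. Meerkov. Principle of vibrational control: theory and applications. \emph{IEEE Transactions on Automatic Control}, 1980.
\bibitem[Reddi et~al.(2018)]{reddi} S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
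\bibitem[Staib et~al.(2019)]{staib} M.~Staib, S.~Reddi, S.~Kale, S.~Kumar, and S.~Sra. Escaping saddle points with adaptive gradient methods. \emph{ICML}, 2019. arXiv:1901.09149.
\bibitem[Tieleman and Hinton(2012)]{rmsprop} T.~Tieleman and G.~Hinton. Lecture 6.5: RMSProp. \emph{Coursera: Neural Networks for Machine Learning}, 2012.
\bibitem[Xie et~al.(2022)]{xie} Z.~Xie, X.~Wang, H.~Zhang, I.~Sato, and M.~Sugiyama. Adaptive inertia: disentangling the effects of adaptive learning rate and momentum. \emph{ICML}, 2022.
\bibitem[Ziyin et~al.(2021)]{ziyin} L.~Ziyin, B.~Li, J.~B. Simon, and M.~Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774, 2021.
\end{thebibliography}

\appendix

\section{Construction of the Traps}\label{app:traps}

In Appendices~\ref{app:traps} and~\ref{app:main}, $C$ and $c$ denote positive absolute constants that may change from line to line, and $n$ is sufficiently large.

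\subsection{The stabilizer and the engine}

Call a family of symmetric $3\times3$ matrices \emph{admissible} if it is smooth and $2\pi$-periodic in $\theta$ and its first row does not depend on $\theta$. The first coordinate will be hot, so the last condition confines all nonlinearity to cold coordinates.

\begin{lemma}[Stabilizer]\label{lem:stab}
There are an admissible family $M(\theta)$ with $M_{11}<0$ and a time $t_0\ge1$ such that, for every $\theta_0$, all solutions of $\dot Y=-M(\theta_0+t)Y$ satisfy $\|Y(t_0)\|\le\|Y(0)\|/4$.
\end{lemma}

\begin{proof}
Take $M(\theta)=\delta^2M_0+\delta J(\theta)$, where
\[
M_0=\begin{pmatrix}-1&2&0\\2&7&0\\0&0&-3\end{pmatrix},\qquad
J(\theta)=32^{1/4}\begin{pmatrix}0&0&0\\0&\cos\theta&\sin\theta\\0&\sin\theta&-\cos\theta\end{pmatrix}.
\]
Since $J''=-J$, the vector $\tilde Y=(I-\delta J'(\theta_0+t))Y$ satisfies
\[
\frac{d\tilde Y}{dt}=-\delta^2\big(\bar M+O(\delta)\big)\tilde Y,\qquad
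\bar M=M_0-J'J=\begin{pmatrix}-1&2&0\\2&7&\sqrt{32}\\0&-\sqrt{32}&-3\end{pmatrix}.
\]
The characteristic polynomial of $\bar M$ is $(\lambda+1)(\lambda^2-4\lambda+11)-4(\lambda+3)=(\lambda-1)^3$. So there is $B\succ0$ with $\bar M^TB+B\bar M=I$. For a small fixed $\delta>0$, the form $\tilde Y^TB\tilde Y$ then decays exponentially, uniformly in $\theta_0$. Take $t_0$ large.
\end{proof}

\begin{lemma}[Engine]\label{lem:engine}
There are $k_0>0$ and an admissible family $K(\theta)\succeq k_0I$ with the following property. If $Q(\theta)$ solves $KQ+QK=-\frac12K'$, then $q(\theta)=Q_{11}(\theta)$ has mean $\bar q>0$ over a period.
\end{lemma}

\begin{proof}
For $(a,b)$ near $(1,2)$ the matrix
\[
K=\begin{pmatrix}2&1&1\\1&a&0\\1&0&b\end{pmatrix}
\]
is positive definite. Let $\Pi$ solve $K\Pi+\Pi K=e_1e_1^T$. Along a loop $(a(\theta),b(\theta))$ we have $q=\tr(Q(K\Pi+\Pi K))=-\frac12\tr(K'\Pi)$, so
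\[
2\pi\bar q=-\frac12\oint\big(\Pi_{22}\,da+\Pi_{33}\,db\big).
\]
Write $s=a\Pi_{22}+b\Pi_{33}$ and $p(z)=z^2+2z-1$. The entries $22$, $33$, $23$ and $11$ of the equation for $\Pi$ give
\[
\Pi_{12}=-a\Pi_{22},\qquad\Pi_{13}=-b\Pi_{33},\qquad\Pi_{23}=\frac s{a+b},\qquad\Pi_{11}=\frac14+\frac s2 .
\]
The entries $12$ and $13$ then give $p(a)\Pi_{22}=p(b)\Pi_{33}=\Pi_{11}+\Pi_{23}$. Solving, this common value is $1/(4(1-R))$, where
\[
R=\Big(\frac a{p(a)}+\frac b{p(b)}\Big)\Big(\frac12+\frac1{a+b}\Big).
\]
Hence
\[
\partial_a\Pi_{33}-\partial_b\Pi_{22}=\frac{p(a)\partial_aR-p(b)\partial_bR}{4(1-R)^2p(a)p(b)} .
\]
At $(1,2)$ we have $R=55/84$, $p(a)\partial_aR=-127/126$ and $p(b)\partial_bR=-152/126$, so this is nonzero. By Green's theorem, a small circle around $(1,2)$ with the appropriate orientation has $\bar q>0$.
\end{proof}

\subsection{Definitions}

A trap has a scale $\nu\in(0,n^{-6}]$ and a type $\zeta\in\{0,1\}$. Type $1$ is driven by noise and type $0$ by a tilt. It also uses a small absolute constant $\omega\in(0,1)$, which is fixed in Lemma~\ref{lem:window}.

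The rescaled variable is $X=(Y,\theta,U)\in\R^{3n+4}$, where $Y\in\R^3$, $\theta\in\R$ and $U=(U^1,\dots,U^n)\in(\R^3)^n$. The first coordinates of $Y,U^1,\dots,U^n$ are hot and have $\sigma_i=1$. All others are cold and have $\sigma_i=\nu$. Let $Z$ be the vector of cold coordinates other than $\theta$. The \emph{core} is the convex set
\[
\Cs=\{\|Y\|\le1,\ \|U\|\le1\},
\]
intersected with $\{|\theta|\le\nu^{-3}\}$ if $\zeta=0$.

Fix smooth, compactly supported functions $\chi$ and $\varphi$ with $\chi=1$ on $[0,2]$ and $\varphi(s)=s$ on $[-1,1]$. If $\zeta=1$, let $V(\theta)=\int_0^\theta(q/\bar q-1)$, which is periodic. If $\zeta=0$, let $V(\theta)=-\nu^{-3}\varphi(\nu^3\theta)$. Let $K_*=K(0)$, and let $M_*$ be $M(0)$ with its lower right $2\times2$ block replaced by the identity. Define
\begin{align*}
F(X)&=\frac\omega2Y^TM_*Y+\frac12\sum_j(U^j)^TK_*U^j+F_c(\theta,Z),\\
F_c(\theta,Z)&=\chi(\|Z\|^2)\Big[\frac\omega2Y^T(M(\theta)-M_*)Y+\frac12\sum_j(U^j)^T(K(\theta)-K_*)U^j\Big]+\omega V(\theta).
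\end{align*}
By admissibility, the bracket involves only $\theta$ and $Z$. On the core,
\begin{equation}\label{eq:core}
F(X)=\frac\omega2Y^TM(\theta)Y+\frac12\sum_j(U^j)^TK(\theta)U^j+\omega V(\theta),\qquad V'=\zeta q/\bar q-1 .
\end{equation}

The original variables are $x_i=r_iX_i$, where $r_i=\sqrt{\nu^3/\sigma_i}\in\{\nu^{3/2},\nu\}$. Let $y=\nu^{3/2}e_1^TY$ be the first of them. The trap is the objective
\[
f_{\nu,\zeta}(x)=\nu^3F(X)+\psi(y),
\]
with initial point $0$ and with $\xi_t$ independent and uniform on $\{\pm1\}^{3n+4}$. Here $\psi\ge0$ is smooth, vanishes on $[-1,1]$, and equals $\|M_*\|^2y^2$ for $|y|\ge2$.

\begin{lemma}\label{lem:reg}
The function $f=f_{\nu,\zeta}$ satisfies $f(0)-\inf f\le C$ and $-C\diag\sigma\preceq\nabla^2f\preceq C\diag\sigma$, and its Hessian is $C$-Lipschitz. On the core, $\|\nabla F\|\le C$, $\|\nabla^2F\|\le C$ and $\partial_y^2f=\omega M_{11}<0$. The constants do not depend on $\omega$.
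\end{lemma}

\begin{proof}
The bracket in $F_c$ is a quadratic form in $Z$ with a block diagonal matrix. This matrix and its derivatives in $\theta$ are bounded independently of $n$. So the first three derivatives of $F_c$ are bounded in operator norm, and $|\nu^3F_c|\le C$. This gives $\|\nabla^2F\|\le C$ everywhere and, with \eqref{eq:core}, the claims on the core.

The Hessian bounds follow from $\partial_{ij}(f-\psi)=\sqrt{\sigma_i\sigma_j}\,\partial_{ij}F$. Third derivatives of $f$ come only from $\psi$ and from $\nu^3F_c(x_{\rm cold}/\nu)$, so they are bounded. Finally, completing the square gives $Y^TM_*Y\ge-2\|M_*\|^2(e_1^TY)^2$, and $K_*\succ0$. Thus $f\ge\psi(y)-\|M_*\|^2y^2-C\ge-C$, while $f(0)=0$.
\end{proof}

\section{Main Proof}\label{app:main}

\subsection{High level picture}

We divide time into windows of about $1/\eta$ steps. We first show that exactly whitened SGD, started in a small set $\Ks$, ends a window well inside $\Ks$ except with probability $e^{-cn}$. We then show that Adam follows this process closely over each window, which lets us iterate. Finally, we take a direct sum of traps, one for each range of stepsizes.

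\subsection{One window of whitened SGD}

Let $C_0=4/(k_0\bar q)$ and $\Ks=\{\|Y\|\le\omega,\ \|U\|^2\le C_0\omega\}$. Consider the process
\begin{equation}\label{eq:ideal}
X_{k+1}=X_k-h\nabla F(X_k)-\sqrt h\,D\xi_k,\qquad 0\le k<N:=\lceil t_0/(\omega h)\rceil,
\end{equation}
where $D$ is diagonal, with $D_{ii}^2=\Theta$ on hot coordinates and $D_{ii}^2\le\Theta/n$ on cold ones.

\begin{lemma}\label{lem:window}
There is an absolute constant $\omega$ for which the following holds. Suppose that $h\le1/n$, $|n\Theta\bar q/\omega-\zeta|\le\omega$ and $X_0\in\Ks$. If $\zeta=0$, suppose also that $|\theta_0|\le\nu^{-3}/2$. Then with probability at least $1-e^{-cn}$,
\begin{enumerate}
\item[(i)] $\|Y_k\|\le1/2$, $\|U_k\|\le1/2$ and $|\theta_k-\theta_0|\le2t_0$ for all $k\le N$;
\item[(ii)] $\|Y_N\|\le\omega/2$ and $\|U_N\|^2\le C_0\omega/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ depend on neither $\omega$ nor $n$. We take $\omega$ small and then $n$ large. Note that $n\Theta\le2\omega/\bar q$, so $\|D\xi_k\|=O(1)$. Define
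\[
\Ls\phi=-\langle\nabla\phi,\nabla F\rangle+\frac\Theta2\sum_{j=1}^n\frac{\partial^2\phi}{\partial(U^j_1)^2},\qquad
G(X)=\sum_j(U^j)^TQ(\theta)U^j .
\]
Let $\phi$ be $\|U\|^2$, or $\theta+G$, or a coordinate of $Y$. Its first three derivatives are $O(1)$ on $\{\|U\|\le2\}$. If $X_k\in\Cs$, Taylor's formula gives
\[
\phi(X_{k+1})-\phi(X_k)=h\Ls\phi(X_k)-\sqrt h\langle D\nabla\phi,\xi_k\rangle
+\frac h2\big(\xi_k^TD\nabla^2\phi\,D\xi_k-\tr(D^2\nabla^2\phi)\big)+O(h/\sqrt n).
\]
The two middle terms are martingale differences. Each is conditionally sub-Gaussian with variance proxy $O(h/n)$: the first because $\Theta=O(1/n)$, and the second because it is bounded by $O(h)$. We also have $hN=O(1/\omega)$. By the maximal Azuma inequality, with probability $1-O(e^{-\Omega(\omega^7n)})$, all five test functions satisfy
\begin{equation}\label{eq:ito}
\phi(X_k)=\phi(X_0)+h\sum_{l<k}\Ls\phi(X_l)+e_k,\qquad|e_k|\le\omega^3,
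\end{equation}
for all $k\le N$ up to and including the first exit from $\Cs$. We work on this event and with such $k$.

\emph{The engine stays small.} By \eqref{eq:core}, $\Ls\|U\|^2\le-2k_0\|U\|^2+n\Theta$. Iterating the resulting one-step inequality for $\|U_k\|^2-e_k$ gives
\begin{equation}\label{eq:U}
\|U_k\|^2\le(1-2k_0h)^k\|U_0\|^2+C_0\omega/4+2\omega^3=O(\omega).
\end{equation}
Also $\Ls Y=-\omega M(\theta)Y$ and $\omega hN\le2t_0$, so Gr\"onwall's inequality gives $\|Y_k\|=O(\omega)$.

\emph{The clock turns at speed $\omega$.} By these bounds, $G$, $\partial_\theta G$ and $\partial_\theta F$ are all $O(\omega)$. We compute
\[
\Ls(\theta+G)=-\partial_\theta F-\partial_\theta F\,\partial_\theta G-\sum_j(U^j)^T(QK+KQ)U^j+n\Theta q .
\]
By the definition of $Q$, the sum cancels the term $-\frac12\sum_j(U^j)^TK'U^j$ in $-\partial_\theta F$. Therefore
\[
\Ls(\theta+G)=-\omega V'+n\Theta q+O(\omega^2)=\omega+\frac{\omega q}{\bar q}\Big(\frac{n\Theta\bar q}\omega-\zeta\Big)+O(\omega^2)=\omega+O(\omega^2).
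\]
By \eqref{eq:ito}, $\theta_k=\theta_0+\omega hk+O(\omega)$. This proves the bounds in (i) up to the exit time. Hence no exit occurs by time $N$, and (i) holds.

\emph{The stabilizer contracts.} Substituting the estimate for $\theta_l$ into \eqref{eq:ito} gives
\[
Y_k=Y_0-\omega h\sum_{l<k}M(\theta_0+\omega hl)Y_l+O(\omega^2).
\]
Up to the last term, this is Euler's scheme with step $\omega h$ for the equation of Lemma~\ref{lem:stab}. Gr\"onwall's inequality yields $\|Y_N\|\le\omega/4+O(\omega^2)\le\omega/2$. The bound on $U_N$ follows from \eqref{eq:U}, since $(1-2k_0h)^N\le e^{-2k_0/\omega}$.
\end{proof}

From now on $\omega$ is fixed, and we set $\gamma=\omega|M_{11}|/2$.

\subsection{Adam follows whitened SGD}

Let $\eps\le\nu^2/n^2$ and $c_i=(1+\eps/\sigma_i^2)^{-1/2}$. Given a stepsize $\eta$ and a \emph{gain} $\mu\in[1/2,1]$, put
\begin{equation}\label{eq:match}
h=\mu\eta,\qquad D_{ii}=\frac{c_i\eta}{r_i\sqrt h},\qquad\tilde\eta=\frac{n\bar q\,\eta}{(1+\eps)\mu\omega}.
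\end{equation}
We say that the trap \emph{matches} if $|\tilde\eta/\nu^3-\zeta|\le\omega$. In that case $h$ and $D$ satisfy the hypotheses of Lemma~\ref{lem:window} with $\Theta=\eta/((1+\eps)\mu\nu^3)$. Moreover $\eta\le\nu^3$, $\eta/r_i\le\sqrt\eta$ and $N\le C/\eta$.

\begin{definition}
Consider a method that, after its burn-in, takes steps $x_{t+1}=x_t-\eta u_t$ on a matching trap. It \emph{tracks with gain $\mu$} if for each $s>W$, with probability at least $1-Cne^{-n}$,
\begin{equation}\label{eq:track}
\Big\|X_{s+k}-X_s+\sum_{t=s}^{s+k-1}\big(h\nabla F(X_t)+\sqrt hD\xi_t\big)\Big\|\le\frac C{\sqrt n}
\end{equation}
for all $k\le N$ such that $X_1,\dots,X_{s+k-1}\in\Cs$.
\end{definition}

Write $g_{t,i}=\sigma_i(\xi_{t,i}+b_{t,i})$, so that $b_{t,i}=r_i\partial_iF(X_t)$. Coordinate $i$ of the vector in \eqref{eq:track} is
\begin{equation}\label{eq:coord}
-\frac\eta{r_i}\sum_{t=s}^{s+k-1}\big(u_{t,i}-c_i\xi_{t,i}-\mu b_{t,i}\big).
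\end{equation}
When verifying tracking, we may replace $b_t$ by zero from the first exit from $\Cs$ onward. Then $b_t$ is predictable, and $|b_{t,i}|\le Cr_i$ and $\|b_t\|\le C\nu$ for all $t$.

\begin{lemma}\label{lem:adam}
For $\beta_1\le1-1/n$ and $\beta_2\ge1/2$, Adam tracks with gain
\[
\mu=1-\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}\in[\beta_2,1].
\]
\end{lemma}

\begin{proof}
Fix a coordinate $i$, drop it from the sequences, and let $B=Cr_i$ bound $|b_t|$. Let $\bar\xi_t$ and $\bar b_t$ be the averages of $\xi$ and $b$ formed in the same way as $m_t$, and let $p_t=\sum_kw_{t,k}\xi_kb_k$. Because $\xi_k^2=1$, we have $v_t/\sigma_i^2=1+2p_t+O(B^2)$. With $\pi_t=\bar\xi_tp_t$, expanding the square root gives
\[
u_t=(\bar\xi_t+\bar b_t)\big(c_i-c_i^3p_t+O(B^2)\big)=c_i\bar\xi_t+\bar b_t-\pi_t+O(B^2+B/n^2).
\]
By \eqref{eq:weights}, the three sequences obey
\begin{align*}
\bar\xi_t&=\beta_1\bar\xi_{t-1}+(1-\beta_1)\xi_t+O(1/t),\qquad
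\bar b_t=\beta_1\bar b_{t-1}+(1-\beta_1)b_t+O(1/t),\\
\pi_t&=\beta_1\beta_2\pi_{t-1}+(1-\beta_1)(1-\beta_2)b_t+\iota_t\xi_t+O(1/t).
\end{align*}
The last line comes from multiplying the recursions for $\bar\xi_t$ and $p_t$. In it,
\[
\iota_t=a_t(1-w_t)p_{t-1}+(1-a_t)w_t\bar\xi_{t-1}b_t
\]
is predictable and $|\iota_t|\le2B$. With probability at least $1-2e^{-n}$, all partial sums of $\iota_t\xi_t$ over the window are $O(B\sqrt{nN})$.

Sum each recursion over $s\le t<s+k$. The boundary terms are $O(1)$, and $1-\beta_1\beta_2\ge1-\beta_1\ge1/n$. We obtain
\[
\sum_t(\bar\xi_t-\xi_t)=O(n\log N),\qquad\sum_t(\bar b_t-b_t)=O(n\log N),
\]
\[
\sum_t\big(\pi_t-(1-\mu)b_t\big)=O\big(n\log N+n^{3/2}B\sqrt N\big).
\]
Hence \eqref{eq:coord} is at most
\[
C\big(n\sqrt\eta\log(1/\eta)+n^{3/2}\sqrt\eta+\nu+n^{-2}\big)\le C/n
\]
in absolute value. A union bound over the $3n+4$ coordinates gives \eqref{eq:track}.
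\end{proof}

\subsection{Gluing the windows and the scales}

\begin{lemma}\label{lem:glue}
Suppose that a method tracks on a matching trap. Let $m\ge1$ be an integer, with $m\le\nu^{-3}/(6t_0)$ if $\zeta=0$. Then with probability at least $1-me^{-cn}$, we have $X_t\in\Cs$ for all $t\le W+mN$.
\end{lemma}

\begin{proof}
Consider a window starting at time $s=W+1+jN$, where $0\le j<m$. Assume inductively that no exit has occurred, that $X_s\in\Ks$, and that $|\theta_s|\le3t_0j$. This holds for $j=0$.

Run \eqref{eq:ideal} from $X_s$ with the same noise as the method. Except with probability $e^{-cn}$, both \eqref{eq:track} and the conclusions of Lemma~\ref{lem:window} hold. Since $\nabla F$ is $C$-Lipschitz on $\Cs$ and $hN\le C$, Gr\"onwall's inequality keeps the two processes within distance $C/\sqrt n$, up to and including the method's first exit from $\Cs$. The margins in Lemma~\ref{lem:window} are absolute constants. So for large $n$ there is no exit, $X_{s+N}\in\Ks$, and $|\theta_{s+N}-\theta_s|\le3t_0$. A union bound over $j$ finishes the proof.
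\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose the constant in $n=\lceil C\log\kappa\rceil$ so that $\kappa^3\max\{e^{-cn},2^{-n}\}\le1/\kappa$, with $c$ from Lemma~\ref{lem:glue}. Let
\[
\nu_1=n/\sqrt\kappa,\qquad\nu_0=\omega^{-1/3}\nu_1,\qquad\nu_j=(1+\omega)^{(j-1)/3}\nu_1\quad(j\ge1).
\]
The objective is the sum of the following blocks, on disjoint sets of coordinates and started at $0$:
\begin{itemize}
\item the trap $f_{\nu_0,0}$;
\item the traps $f_{\nu_j,1}$ for all $j\ge1$ with $\nu_j\le n^{-6}$;
\item $n$ further coordinates $z$, each with $\sigma_i=1$ and objective $n^{-2}\sqrt{1+z^2}$.
\end{itemize}
There are $\Theta(n)$ traps. By Lemma~\ref{lem:reg}, this is a CNC $(P,\kappa)$-problem with the stated dimension and Lipschitz constants. Every trap has $\eps\le\nu^2/n^2$.

Adam acts coordinatewise, so it runs on each block separately. If any trap is in its core, the full Hessian has an eigenvalue at most $-2\gamma$. In particular this holds for $t\le W+1$. Let $\mu$ be as in Lemma~\ref{lem:adam} and $\tilde\eta$ as in \eqref{eq:match}.

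\emph{Case 1: $\tilde\eta\le\nu_1^3$.} The trap $f_{\nu_0,0}$ matches, and $N\ge1/\eta\ge cn\nu_1^{-3}$. Apply Lemma~\ref{lem:glue} with $m=\lfloor\nu_0^{-3}/(6t_0)\rfloor\le\kappa^3$. This block stays in its core for $mN\ge cn\nu_1^{-6}\ge\kappa^3/n^6$ steps.

\emph{Case 2: $\nu_1^3<\tilde\eta\le n^{-18}$.} Take the largest $j\ge1$ with $\nu_j^3\le\tilde\eta$. The trap $f_{\nu_j,1}$ matches, and we apply Lemma~\ref{lem:glue} with $m=\lfloor\kappa^3\rfloor$.

\emph{Case 3: $\tilde\eta>n^{-18}$.} Then $\eta\ge cn^{-19}$. On each of the last $n$ coordinates we always have $|m_t|\le2$ and $v_t+\eps=1+O(n^{-2})$. Given the past, the two possible values of $m_t$ differ by $2a_t\ge2/n$. So for $t>W$, the two possible next positions differ by at least $\eta/n$. At one of them the partial derivative has absolute value at least $cn^{-22}>1/P$. The $n$ signs are independent, so $\|\nabla f(x_{t+1})\|\le1/P$ has probability at most $2^{-n}$. A union bound over $t$ completes the proof.
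\end{proof}

\subsection{Full-matrix preconditioners}

\begin{lemma}\label{lem:sqrt}
If $R,S\succ0$ and $\|S^{-1}R^2S^{-1}-I\|_F\le\delta\le1/2$, then $\|R^{-1}S\|^2\le2$ and $\|R^{-1}S-I\|_F\le2\delta$.
\end{lemma}

\begin{proof}
First, $\|R^{-1}S\|^2=\|SR^{-2}S\|\le2$. Next, the matrix $E=I-R^{-1}S$ satisfies
\[
E+RES^{-1}=R^{-1}S\,(S^{-1}R^2S^{-1}-I).
\]
Use an eigenbasis of $R$ for the rows and one of $S$ for the columns. The left side then multiplies each entry of $E$ by a number at least one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Take $\mu=1$. Then $\tilde\eta\le n^{-18}$, and we use the single trap selected in Case 1 or Case 2 above. It suffices to show that both methods track with gain $1$.

Let $S=\diag(\sigma^2+\eps)^{1/2}$, $\Lambda=\diag(c_i)$, $R_t=(G_t+\eps I)^{1/2}$ and $E_t=R_t^{-1}S-I$. For full-matrix RMSProp,
\[
S^{-1}R_t^2S^{-1}-I=\Lambda\Big[\sum_kw_{t,k}\big((\xi_k+b_k)(\xi_k+b_k)^T-I\big)\Big]\Lambda .
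\]
For $t\ge W$, \eqref{eq:weights} gives $\sum_kw_{t,k}^2\le w_t\le2\eta^{2/3}\le2\nu^2$. By Hoeffding's inequality, each entry of the bracket is $O(\nu^{3/4})$, except with probability $2\exp(-\eta^{-1/6}/4)$. Since $\eta\le n^{-20}$, a union bound over the entries and over $s-1\le t<s+N$ costs at most $e^{-n}$. Lemma~\ref{lem:sqrt}, applied to the pairs $(R_t,S)$ and $(R_t,R_{t-1})$, now gives
\[
\|E_t\|\le Cn\nu^{3/4},\qquad\|E_t-E_{t-1}\|=\|(R_t^{-1}R_{t-1}-I)R_{t-1}^{-1}S\|\le Cnw_t\le Cn\nu^2 .
\]
Decompose
\[
u_t-\Lambda\xi_t-b_t=(\Lambda-I)b_t+E_t\Lambda b_t+(E_t-E_{t-1})\Lambda\xi_t+E_{t-1}\Lambda\xi_t .
\]
By \eqref{eq:coord}, the first three terms contribute $O(n^{-2})$, $O(n\nu^{1/4})$ and $O(n^{3/2}\nu^{1/2})$ to the norm in \eqref{eq:track}. The last is a martingale difference, which we stop if the bound on $E_{t-1}$ fails. Its total contribution to each coordinate has variance proxy at most $C\eta^2\nu^{-3}N\cdot n^2\nu^{3/2}\le Cn^2\nu^{3/2}$. So it contributes $O(n^2\nu^{3/4})$ to the norm, with probability $1-Cne^{-n}$. All four bounds are $O(n^{-1/2})$, because $\nu\le n^{-6}$.

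For idealized RMSProp the bracket is $b_tb_t^T$. Thus $E_t$ is predictable and $\|E_t\|\le C\nu^2$, and the same argument applies with $E_t\Lambda\xi_t$ as the martingale term.
\end{proof}

\section{Convergence to Second-Order Stationary Points}\label{app:upper}

We prove the four parts of Theorem~\ref{thm:upper} together. The notation of Appendices~\ref{app:traps} and~\ref{app:main} is no longer in force.

\subsection{Definitions}

For RMSProp, set
\[
\nu=\max\{1/\kappa,\eps\}^{1/2},\qquad\ell=1,\qquad s_i(x)=\big(\partial_if(x)^2+\sigma_i(x)^2+\eps\big)^{1/2}.
\]
For SGD, set $\nu=1$, $s_i(x)=1$ and $W=0$, with $\ell=1/\kappa$ in part (c) and $\ell=1$ in part (d). In all cases $s_i$ is $2P$-Lipschitz and
\[
\max\{\nu,\sigma_i\}\le s_i\le|\partial_if|+2 .
\]
Write $S(x)=\diag s(x)$. Let $R=P^{C_1}$ and $\vartheta=P^{-C_2}$, and put
\[
\eta=\ell(\vartheta\nu)^3,\qquad T=\lceil\eta^{-2}\rceil,\qquad N=2\lceil R/\eta\rceil\le T .
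\]
This value of $T$ obeys the bounds in the theorem. We write $a\lesssim b$ if $a\le P^cb$ for an absolute constant $c$ that does not depend on $C_1$ or $C_2$. We choose $C_1$ large compared with all such $c$, and then $C_2$ large compared with $C_1$.

\subsection{Estimating the preconditioner}

\begin{lemma}\label{lem:est}
Except with probability $1/(10P)$, the iterates agree with a process that surely satisfies, for all $W<t\le W+2T$,
\[
x_{t+1}=x_t-\eta(I+E_t)A_tg_t,\qquad\|A_tS(x_t)-I\|\lesssim\sqrt\vartheta,\qquad\|E_t\|\lesssim\sqrt{\vartheta\eta}.
\]
Here $A_t$ and $E_t$ are diagonal and $A_t$ is predictable. For SGD, $A_t=I$ and $E_t=0$.
\end{lemma}

\begin{proof}
Only RMSProp needs proof. Let $\alpha=1-\beta_2=(\vartheta\nu)^2$, so that $\eta=\alpha\vartheta\nu$. For $t\ge W$ we have $w_{t,k}\le2\alpha\beta_2^{t-k}$. Write $g_{k,i}^2+\eps=s_i(x_k)^2(1+\delta_{k,i})$. The $\delta_{k,i}$ are martingale differences with $|\delta_{k,i}|\lesssim1$. By Azuma's inequality, except with probability $1/(10P)$,
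\begin{equation}\label{eq:azuma}
\Big|\sum_{k<t}w_{t-1,k}\delta_{k,i}\Big|\lesssim\sqrt{\alpha\log(PT)}\lesssim\sqrt\vartheta
\end{equation}
for all $i$ and all $W<t\le W+2T$.

Suppose that \eqref{eq:azuma} holds at time $t$, and inductively that all earlier steps have length at most $4P\eta$. Then
\[
|s_i(x_k)/s_i(x_t)-1|\le8P^2\eta(t-k)/\nu=8P^2\vartheta\alpha(t-k)\qquad(k<t).
\]
Since $\sum_kw_{t-1,k}(\alpha(t-k))^j=O(1)$ for $j=1,2$, it follows that $|(v_{t-1,i}+\eps)/s_i(x_t)^2-1|\lesssim\sqrt\vartheta$. So $A_t=\diag(v_{t-1}+\eps)^{-1/2}$ has the required property. Next,
\[
\Big|\frac{v_{t,i}+\eps}{v_{t-1,i}+\eps}-1\Big|\lesssim\alpha\le\sqrt{\vartheta\eta},
\]
which bounds $E_t$. The new step has length at most $2\eta\|S(x_t)^{-1}g_t\|\le2\eta(\sqrt d+P)\le4P\eta$, closing the induction.

Whether \eqref{eq:azuma} holds at time $t$ is known before $g_t$ is drawn. From its first failure onward, continue the process with $A_t=S(x_t)^{-1}$ and $E_t=0$.
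\end{proof}

We work with this process from now on.

\subsection{Descent and excitation lemmas}

\begin{lemma}\label{lem:descent}
Let $e_t=\|S(x_t)^{-1/2}\nabla f(x_t)\|^2$. Then $\sum_{t=W+1}^{W+2T}\E e_t\lesssim\eta T$.
\end{lemma}

\begin{proof}
The conditional mean of $\langle\nabla f(x_t),A_tg_t\rangle$ is at least $3e_t/4$. Using $\sigma_i\le\min\{s_i,1\}$, we also have
\begin{gather*}
|\langle\nabla f(x_t),E_tA_tg_t\rangle|\le2\|E_t\|\sqrt{e_t}(\sqrt{e_t}+P)\le e_t/4+\eta,\\
\frac P2\|x_{t+1}-x_t\|^2\le4P\eta^2(e_t/\nu+P^2)\le\eta e_t/4+4P^3\eta^2 .
\end{gather*}
By smoothness, $\E f(x_{t+1})\le\E f(x_t)-\eta\E e_t/4+5P^3\eta^2$. Sum over $t$ and use $T\ge\eta^{-2}$.
\end{proof}

The next lemma finds an unstable direction of the preconditioned Hessian in which weak noise is made up for by strong curvature.

\begin{lemma}\label{lem:excite}
Suppose that $\|S(x)^{-1/2}\nabla f(x)\|^2\lesssim\eta$. Then $\|\nabla f(x)\|\le1/P$. Suppose also that $H=\nabla^2f(x)$ has an eigenvalue below $-1/P$, and write $S=S(x)$. Then $S^{-1/2}HS^{-1/2}$ has a unit eigenvector $u$, with eigenvalue $-\lambda$, such that
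\[
\frac1{3P^2}\le\lambda\le\frac P\nu\qquad\text{and}\qquad\lambda V\gtrsim\ell,\quad\text{where }V=\sum_i\frac{u_i^2\sigma_i(x)^2}{s_i(x)} .
\]
\end{lemma}

\begin{proof}
We have $(\partial_if)^2\lesssim\eta s_i\le\eta(|\partial_if|+2)$. This gives $s_i\le3$ and $\|\nabla f\|\le1/P$. Since $\eta\le\vartheta\nu\le\vartheta s_i$, it also gives $(\partial_if)^2\le s_i^2/2$. For RMSProp, therefore, $s_i\le2(\sigma_i+\sqrt\eps)$.

Let $-\lambda_j$ be the negative eigenvalues of $S^{-1/2}HS^{-1/2}$, with orthonormal eigenvectors $u^j$. For a unit vector $v$ with $v^THv\le-1/P$,
\[
\frac1P\le\sum_j\lambda_j\langle S^{1/2}u^j,v\rangle^2\le\sum_j\lambda_j(u^j)^TSu^j .
\]
So some pair $(\lambda,u)$ has $\lambda u^TSu\ge P^{-2}$. This gives the lower bound on $\lambda$, and the upper bound follows from $\|H\|\le P$.

In part (a) we have $s_i\le4\sigma_i$, so $\lambda V\ge\lambda u^TSu/16\gtrsim1$. In part (c) we have $V\ge1/\kappa$. In parts (b) and (d), let $w=\sum_iu_i^2\sigma_i$, so that $V\ge w^2/3$. It suffices to show that $w\gtrsim1$. The CNC condition gives $\lambda\le P\sum_iu_i^2\sigma_i/s_i$. In part (d) this says that $w\ge\lambda/P$. In part (b) it gives $\lambda\le P$ and $\lambda\sqrt\eps\le Pw$, and hence $P^{-2}\le2\lambda(w+\sqrt\eps)\le4Pw$.
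\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Draw the output time independently of the noise, and shift the index so that the output is $x_0$. By Lemma~\ref{lem:descent} and Markov's inequality, except with probability $1/(10P)$,
\begin{equation}\label{eq:quiet}
e_0+e_N+\frac1N\sum_{k=0}^{N-1}e_k\lesssim\eta .
\end{equation}
By Lemma~\ref{lem:excite}, this implies $\|\nabla f(x_0)\|\le1/P$.

Condition on the output time and on the past. Suppose that $e_0$ obeys the bound in \eqref{eq:quiet} and that $\lambda_{\min}(\nabla^2f(x_0))<-1/P$. We will show that \eqref{eq:quiet} leads to a contradiction outside three events, each of conditional probability at most $1/(10P)$. Together with Lemma~\ref{lem:est}, this proves the theorem. Take $S=S(x_0)$ and $u,\lambda,V$ from Lemma~\ref{lem:excite}.

\paragraph{Localization.}
Put
\[
z_k=S^{1/2}(x_k-x_0),\qquad G_k=S^{-1/2}\nabla f(x_k),\qquad r=R^2\sqrt\eta,
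\]
and let $k_*$ be the first $k\ge0$ with $\|z_k\|>r$. For $k<k_*$ we have $\|x_k-x_0\|\le r/\sqrt\nu$, so
\[
\|S(x_k)S^{-1}-I\|\le2Pr\nu^{-3/2}\le\vartheta .
\]
Thus $\|G_k\|^2\le2e_k$, and by Lemma~\ref{lem:est},
\begin{equation}\label{eq:z}
z_{k+1}=z_k-\eta(G_k+\zeta_k+\iota_k),\qquad\|\iota_k\|\lesssim\sqrt{\vartheta\ell}\,\big(\|G_k\|+\sqrt\eta\big).
\end{equation}
Here $\zeta_k=S^{1/2}A_k(\sigma(x_k)\xi_k)$ is a martingale difference with $\|\zeta_k\|\le2P$. The factor $\sqrt\ell$ is permitted because $\iota_k=0$ for SGD and $\ell=1$ for RMSProp.

By Doob's inequality, outside a first exceptional event, the partial sums of the $\zeta_k$ up to time $\min\{N,k_*\}$ have norm $\lesssim\sqrt N$. Then \eqref{eq:quiet}, \eqref{eq:z} and the Cauchy--Schwarz inequality give
\[
\|z_k\|\lesssim\eta N\sqrt\eta+\eta\sqrt N\lesssim R\sqrt\eta\qquad(k\le\min\{N,k_*\}).
\]
By the choice of $C_1$ this forces $\|z_k\|<r$. Hence $k_*>N$.

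\paragraph{The noise along $u$.}
For $k<k_*$, write $\chi_k=u^T\zeta_k=\langle p_k,\xi_k\rangle$ with $p_k$ predictable. Up to a factor in $[0.9,1.1]$, coordinate $i$ of $p_k$ is $u_i\sigma_i(x_k)/\sqrt{s_i(x_0)}$. Moreover,
\[
\frac{|\sigma_i(x_k)-\sigma_i(x_0)|}{\sqrt{s_i(x_0)}}\le\frac{Pr}\nu=PR^2\sqrt{\vartheta^3\ell\nu}\le\frac{\sqrt V}{10},
\]
because $V\gtrsim\ell/\lambda\gtrsim\ell\nu$. So $V/2\le\|p_k\|^2\le2V$. It follows that $\chi_k^2\le b^2:=2P^2V$, and that the conditional variance of $\chi_k$ is at least $V/(2P)$.

\paragraph{Growth along $u$.}
Let $y_k=u^TG_0-\lambda u^Tz_k$. The Hessian is Lipschitz, so for $k<k_*$,
\begin{equation}\label{eq:taylor}
|u^TG_k-y_k|\le Pr^2\nu^{-3/2}\le\sqrt{\vartheta\ell\eta}.
\end{equation}
Combining \eqref{eq:quiet}, \eqref{eq:z} and \eqref{eq:taylor}, we obtain
\[
y_{k+1}=y_k+\eta\lambda(y_k+\chi_k+\delta_k),\qquad\sum_{k<N}\delta_k^2\lesssim\vartheta\ell R .
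\]
Square this recursion, and use $\eta\lambda\le1/4$ and $(y+\chi+\delta)^2\ge\chi^2/2-2y^2-2\delta^2$. The result is
\begin{equation}\label{eq:square}
\frac{y_{k+1}^2-y_k^2}{\eta\lambda}\ge\frac12y_k^2+\Big(\frac12y_k^2+2y_k\chi_k\Big)+\frac{\eta\lambda}2\chi_k^2-3\delta_k^2 .
\end{equation}

By Hoeffding's lemma, $\exp\big(-\frac1{4b^2}\sum_{j<k}(\frac12y_j^2+2y_j\chi_j)\big)$, stopped at $k_*$, is a supermartingale. So outside a second exceptional event,
\[
\sum_{j<k}\Big(\frac12y_j^2+2y_j\chi_j\Big)\ge-4b^2\log(10P)\qquad\text{for all }k\le k_* .
\]
Next apply Chebyshev's inequality to the sum of the $\chi_j^2$ minus their conditional means, over $j<\min\{N/2,k_*\}$. Outside a third exceptional event its absolute value is $\lesssim V\sqrt N$. Since $N\ge\vartheta^{-3}$ and $k_*>N$, this gives $\sum_{j<N/2}\chi_j^2\ge NV/(8P)$.

Summing \eqref{eq:square}, we find for $N/2\le k\le N$ that
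\[
\frac{y_k^2}{\eta\lambda}\ge\frac12\sum_{j<k}y_j^2+\Big[\frac{R\lambda V}{8P}-8P^2V\log(10P)-3\sum_{j<N}\delta_j^2\Big].
\]
Lemma~\ref{lem:excite} gives $V\lesssim\lambda V$ and $\ell\lesssim\lambda V$. By the choice of $C_1$ and $C_2$, the bracket is therefore at least $\ell$. So $\Gamma_k=\ell+\frac12\sum_{j<k}y_j^2$ satisfies $y_k^2\ge\eta\lambda\Gamma_k$ and $\Gamma_{k+1}\ge(1+\eta\lambda/2)\Gamma_k$ in this range. Since $\ell\ge1/\kappa\ge e^{-P}$,
\[
y_N^2\ge\eta\lambda\ell\,(1+\eta\lambda/2)^{N/2}\ge\frac\eta{3P^2}\exp\Big(\frac R{12P^2}-P\Big).
\]
On the other hand, \eqref{eq:taylor} and \eqref{eq:quiet} give $y_N^2\le4e_N+2\eta\lesssim\eta$. For large $C_1$ this is a contradiction. \qed

\end{document}
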